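# FINITE-SAMPLE STEIN CONSTRAINTS FOR MONOTONE OPERATORS: A LAW OF THE ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

Stein's identity turns a nonlinear function of a noisy image into a hyperslab constraint on the original image, with a confidence level justified by the central limit theorem. We ask what level can be guaranteed for an arbitrary image with $N$ pixels. The noise is white and Gaussian with known variance, the nonlinearity is a locally Lipschitz operator, and only the upper face of the hyperslab is kept. For quasimonotone operators we obtain an explicit bound. At every fixed level, the smallest critical value valid for all these operators is $\sqrt{2\ln\ln N}+o(1)$. The same holds for the smaller class of residuals of proximity operators, whose worst-case confidence level tends to zero just below this value. For nondecreasing functions of the coefficients in an orthonormal basis, the critical value is bounded independently of $N$.

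*Keywords*: confidence region; image restoration; monotone operator; proximity operator; self-normalization; Stein's identity; wavelets.

AMS Subject Classification: 60E15, 62G15, 47H05, 94A08

## 1. Introduction

An image $\overline x\in\mathbb R^N$ is to be recovered from the data

$$y=L\overline x+u, \tag{1.1}$$

where $L$ is a linear operator on $\mathbb R^N$ and $u$ is white Gaussian noise with known variance $\sigma^2$. One approach is to minimize a convex objective over an intersection of convex sets that are believed to contain $\overline x$. Combettes and Pesquet [5] derived such sets from Stein's identity [15]. Given a function $\psi$ and an orthonormal wavelet subband $(e_k)_{k\in\mathbb K}$, and with $y_k=\langle y\mid e_k\rangle$, their constraint on a candidate $x$ is

$$\Big|\sum_{k\in\mathbb K}\Big(\big(\langle Lx\mid e_k\rangle-y_k\big)\psi(y_k)+\sigma^2\psi'(y_k)\Big)\Big|\le z\sqrt{\sum_{k\in\mathbb K}\big(\sigma^2\psi(y_k)^2+\sigma^4\psi'(y_k)^2\big)}. \tag{1.2}$$

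The critical value $z$ is a normal quantile. This choice is justified when $\psi$ is fixed, the subband is large, and the coefficients of $L\overline x$ follow a suitable random model.

The two faces of the hyperslab (1.2) play different roles. If $L=\mathrm{Id}$ and $\psi$ is nondecreasing, the point $x=y$ can violate only the upper face, so this is the face that moves the estimate away from the data. Can it be trusted for every image, every sample size, and every such $\psi$? Can it still be trusted when the coefficientwise nonlinearity is replaced by a general monotone operator, such as the residual of a variational denoiser? We obtain the following answers for locally Lipschitz nonlinearities, the first two for every $z\ge2$.

- For quasimonotone operators, the upper face excludes $\overline x$ with probability at most $\big(z\ln(3z(\sqrt N+z))+6\big)e^{-z^2/2}$ (Theorem 3.1).
- For nondecreasing functions in an orthonormal basis, this probability is at most $Cz\ln(z)e^{-z^2/2}$, where $C$ is an absolute constant (Theorem 3.2).
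- For residuals of proximity operators, no critical value works in all dimensions. At every fixed level, the smallest value valid for all of them is $\sqrt{2\ln\ln N}+o(1)$ (Theorem 4.1 and Corollary 4.1).

Section 2 presents the model and earlier results. The upper bounds are proved in Section 3 and the matching lower bound in Section 4. Section 5 returns to the restoration problem.

## 2. Stein constraint model and previous work

### 2.1. *Notation*

The scalar product and norm of $\mathbb R^N$ are $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The Jacobian of a locally Lipschitz operator $\Psi$, which exists almost everywhere, is $\Psi'$. The standard normal density and distribution function are $\varphi$ and $\Phi$. For a proper lower semicontinuous convex function $g$, $\mathrm{prox}_g\,y$ is the minimizer of $g+\|\cdot-y\|^2/2$. The letter $C$ stands for absolute constants that may change from line to line.

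### 2.2. *General constraint model*

**Assumption 2.1.**

(i) $\overline x$ is deterministic and $u\sim\mathcal N(0,\sigma^2\mathrm{Id})$, where $\sigma>0$ is known.

(ii) $\Psi\colon\mathbb R^N\to\mathbb R^N$ is locally Lipschitz and is chosen before $y$ is observed.

Random images independent of $u$ are covered by conditioning. We set

$$T_\Psi(x)=\langle Lx-y\mid\Psi(y)\rangle+\sigma^2\operatorname{tr}\Psi'(y),\qquad V_\Psi=\sqrt{\sigma^2\|\Psi(y)\|^2+\sigma^4\|\Psi'(y)\|_F^2}, \tag{2.3}$$

and we define the constraint set and its failure probability by

$$S(\Psi,z)=\{x\in\mathbb R^N\mid T_\Psi(x)\le zV_\Psi\},\qquad p(\Psi,z)=\mathsf P\big(\overline x\notin S(\Psi,z)\big). \tag{2.4}$$

If $\Psi=\sum_{k\in\mathbb K}\psi(\langle\cdot\mid e_k\rangle)e_k$, then $S(\Psi,z)$ is the upper half of the constraint (1.2). Three classes of locally Lipschitz operators will be considered.

- $\mathcal Q_N$ consists of the quasimonotone operators, i.e., those such that
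$$(\forall v,w\in\mathbb R^N)\quad\langle w-v\mid\Psi(v)\rangle>0\ \Rightarrow\ \langle w-v\mid\Psi(w)\rangle\ge0. \tag{2.5}$$
It contains every monotone operator and its product with any positive locally Lipschitz function.
- $\mathcal P_N\subset\mathcal Q_N$ consists of the residuals $\mathrm{Id}-\mathrm{prox}_g$. Their positive multiples are exactly the Lipschitz gradients of convex functions [11].
- $\mathcal O_N\subset\mathcal Q_N$ consists of the operators $\sum_{k=1}^N\psi_k(\langle\cdot\mid e_k\rangle)e_k$, where $(e_k)$ is an orthonormal basis and each $\psi_k$ is nondecreasing, possibly zero.

The set $S(\Psi,z)$ is unchanged when $\Psi$ is multiplied by a positive constant. Up to such a constant, the substitution $\Psi\mapsto\sigma\Psi(L\overline x+\sigma\,\cdot)$ maps each class onto itself. We therefore assume in the proofs of Sections 3 and 4 that $\sigma=1$ and $L\overline x=0$. With

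$$T[\Psi](v)=\operatorname{tr}\Psi'(v)-\langle v\mid\Psi(v)\rangle,\qquad V[\Psi](v)=\sqrt{\|\Psi(v)\|^2+\|\Psi'(v)\|_F^2}, \tag{2.6}$$

we then have $p(\Psi,z)=\mathsf P(T>zV)$, where $T=T[\Psi](u)$ and $V=V[\Psi](u)$.

### 2.3. *Previous work*

Under square integrability, $\mathsf ET=0$ and $\mathsf ET^2\le\mathsf EV^2$, with equality when $\Psi'$ is symmetric. Versions of this identity appear in [15] and [5], and Bellec and Zhang [2] developed it for general operators. They also proved asymptotic normality when $\mathsf E\|\Psi(u)\|^2$ dominates $\mathsf E\|\Psi'(u)\|_F^2$ [3]. Chen, Chewi, Lu, and Zhang [4] recently obtained the inequality

$$\big(\mathsf E|T|^s\big)^{1/s}\le\sqrt s\,\|\mathsf E\Psi(u)\|+Cs\big(\mathsf E\|\Psi'(u)\|_F^s\big)^{1/s}\qquad(s\ge2),$$

which is of optimal order in $s$. The moments in these bounds depend on the unknown image, whereas (2.4) uses only the observed value of $V$.

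For monotone $\Psi$, the Gaussian change of variables formula [14,16], applied to $\mathrm{Id}+\lambda\Psi$, gives $\mathsf E\exp(\lambda T-\lambda^2V^2/2)\le1$ for every $\lambda>0$. De la Peña, Klass, and Lai [6] studied pairs with this property by integrating over $\lambda$, and we use their method. Their bounds on $T/V$ involve an iterated logarithm of $\max\{V,1/V\}$, which is not controlled uniformly over our classes.

Two further ideas are borrowed. Nazarov [12], who showed that Ball's bound [1] on the Gaussian perimeter of convex sets is of optimal order, used displacement along outer normals and a body cut out by exponentially many random half-spaces. Analogues of these appear in Sections 3.1 and 4.1. The truncation in Section 3.3 is in the spirit of the theory of self-normalized sums [8].

### 2.4. *Remarks*

Two restrictions in our question cannot be dropped.

- *The lower face has no comparable guarantee.* Take $\sigma=1$, $L\overline x=0$, and apply $\psi=\tanh(\cdot/a)$, one of the functions proposed in [5], to all $N$ coordinates. As $a\downarrow0$, $T/V\to-\sum_k|u_k|/\sqrt N$ almost surely. This limit has mean $-\sqrt{2N/\pi}$ and variance less than $1$. A critical value for the lower face that is valid for all $a$ must thus be of order $\sqrt N$ at least.
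- *Some monotonicity is needed.* Replacing $\psi$ by $-\psi$ gives the same conclusion for the upper face.

The order $\sqrt N$ is the trivial one, since $|T|\le\sqrt{N+\|u\|^2}\,V$ by the Cauchy–Schwarz inequality.

## 3. Finite-sample confidence bounds

### 3.1. *An exponential inequality*

Let $\Psi\in\mathcal Q_N$ and $U=\{v\in\mathbb R^N\mid\Psi(v)\ne0\}$. The Jacobian of a locally Lipschitz map vanishes almost everywhere on its zero set [7]. Hence $T=V=0$ almost surely on $\{u\notin U\}$, and this event does not contribute to $p(\Psi,z)$. Almost everywhere on $U$, define

$$n=\frac{\Psi}{\|\Psi\|},\quad P=\mathrm{Id}-nn^\top,\quad A=\frac{P\Psi'P}{\|\Psi\|},\quad\omega=\frac{V[\Psi]}{\|\Psi\|}\ge1,\quad Z=\frac{T[\Psi]}{V[\Psi]}. \tag{3.7}$$

Let $\mu_1,\dots,\mu_N$ be the real parts of the eigenvalues of $A$. Below, these functions are evaluated at $u$.

**Proposition 3.1.** *Let $t>0$. Almost surely on $\{u\in U\}$, the numbers $\mu_i$ are nonnegative and*

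$$\prod_{i=1}^N(1+t\mu_i)\ge\exp\Big(-\frac12+t\omega Z-\frac{t^2\omega^2}2+t\langle u\mid n\rangle+\frac{t^2}2\Big). \tag{3.8}$$

*Moreover,*

$$\mathsf E\Big(1_U\exp\Big(-t\langle u\mid n\rangle-\frac{t^2}2\Big)\prod_{i=1}^N(1+t\mu_i)\Big)\le1. \tag{3.9}$$

**Proof.** We first recall a known property of quasimonotone operators [9]. Let $v\in U$ be a point of differentiability, let $w\perp\Psi(v)$, and put $w_s=w+s^2n(v)$ for $s>0$. Since $\langle sw_s\mid\Psi(v)\rangle>0$, (2.5) gives

$$0\le\langle w_s\mid\Psi(v+sw_s)\rangle=s\langle w\mid\Psi'(v)w\rangle+o(s)\quad\text{as }s\downarrow0.$$

Thus the symmetric part of $A$ is positive semidefinite, and $\mu_i\ge0$.

Set $\beta=\langle n\mid\Psi'n\rangle/\|\Psi\|$. Computing in an orthonormal basis that contains $n$, and using Schur's inequality for eigenvalues, we get

$$\sum_i\mu_i=\operatorname{tr}A=\omega Z+\langle u\mid n\rangle-\beta,\qquad\sum_i\mu_i^2\le\|A\|_F^2\le\omega^2-1-\beta^2.$$

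Since $\ln(1+s)\ge s-s^2/2$ for $s\ge0$, and since $-t\beta+t^2\beta^2/2\ge-1/2$, (3.8) follows.

Next, the locally Lipschitz map $\Theta\colon U\to\mathbb R^N\colon v\mapsto v+tn(v)$ is injective. Indeed, if $\Theta v=\Theta w$ with $v\ne w$, then $w-v=t(n(v)-n(w))$ and $n(v)\ne n(w)$. Therefore

$$\langle w-v\mid n(v)\rangle=t\big(1-\langle n(v)\mid n(w)\rangle\big)>0\quad\text{and}\quad\langle w-v\mid n(w)\rangle<0,$$

contrary to (2.5). We have $\Theta'=\mathrm{Id}+tP\Psi'/\|\Psi\|$ and $P^2=P$, so that

$$|\det\Theta'|=|\det(\mathrm{Id}+tA)|\ge\prod_i(1+t\mu_i).$$

The ratio of the Gaussian densities at $\Theta u$ and $u$ is $\exp(-t\langle u\mid n\rangle-t^2/2)$. By the area formula [7], the left-hand side of (3.9) is thus at most the Gaussian measure of $\Theta(U)$. □

### 3.2. *Confidence analysis for quasimonotone operators*

We shall use twice the following estimate. For $z\ge2$, pairing $\tau$ with $-\tau$ gives

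$$\int_{z-1}^{z+1}e^{sz-s^2/2}\,\frac{ds}s=e^{z^2/2}\int_{-1}^1\frac{e^{-\tau^2/2}}{z+\tau}\,d\tau\ge\frac{e^{z^2/2}}z\int_{-1}^1\Big(1-\frac{\tau^2}2\Big)d\tau=\frac{5e^{z^2/2}}{3z}. \tag{3.10}$$

**Proposition 3.2.** *Let $\Psi\in\mathcal Q_N$, $z\ge2$, and $\Omega\ge1$. Then*

$$\mathsf P(u\in U,\ Z>z,\ \omega\le\Omega)\le z\ln(3\Omega)\,e^{-z^2/2}.$$

**Proof.** By (3.8) and (3.9),

$$(\forall t>0)\quad\mathsf E\big(1_U\exp(t\omega Z-t^2\omega^2/2)\big)\le\sqrt e.$$

Integrate against $dt/t$ over $[(z-1)/\Omega,\,z+1]$, an interval of mass at most $\ln(3\Omega)$. On the event in question, $s=t\omega$ covers $[z-1,z+1]$ and $Z>z$, so the inner integral is at least (3.10). Since $\sqrt e<5/3$, the claim follows. □

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that $\Psi\in\mathcal Q_N$. Then, for every $z\ge2$,*

$$p(\Psi,z)\le\pi_N(z):=\Big(z\ln\big(3z(\sqrt N+z)\big)+6\Big)e^{-z^2/2}. \tag{3.11}$$

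**Proof.** Put $\kappa=\sqrt N+z\ge3$ and $\Omega=z\kappa$. Gaussian concentration gives $\mathsf P(\|u\|>\kappa)\le e^{-z^2/2}$. By Proposition 3.2, it remains to show that the event

$$E=\{u\in U,\ Z>z,\ \omega>\Omega,\ \|u\|\le\kappa\}$$

has probability at most $5e^{-z^2/2}$. Let $t=1/\kappa$. On $E$, the number $t'=z/\omega$ is less than $t$. Since $\mu_i\ge0$, the pointwise inequality (3.8) at $t'$ yields

$$\prod_i(1+t\mu_i)\ge\prod_i(1+t'\mu_i)\ge\exp\Big(-\frac12+\frac{z^2}2+t'\langle u\mid n\rangle\Big).$$

Furthermore, $(t-t')|\langle u\mid n\rangle|\le1$ and $t^2/2\le1/18$. The integrand in (3.9) is therefore at least $\exp(z^2/2-14/9)$ on $E$, and $e^{14/9}<5$. □

### 3.3. *Orthonormal bases*

For coefficientwise nonlinearities, independence removes the dimension from (3.11).

**Theorem 3.2.** *There is an absolute constant $C$ such that, under Assumption 2.1, for every $N\ge1$, $\Psi\in\mathcal O_N$, and $z\ge2$,*

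$$p(\Psi,z)\le Cz\ln(z)\,e^{-z^2/2}. \tag{3.12}$$

**Proof.** After a rotation, $\Psi(v)=(\psi_k(v_k))_{1\le k\le N}$. We abbreviate $\psi_k(u_k)$ and $\psi_k'(u_k)$ to $\psi_k$ and $\psi_k'$, and we set $V_k^2=\psi_k^2+\psi_k'^2$. For $\lambda>0$, the random variables

$$R_k(\lambda)=\exp\Big(\lambda(\psi_k'-u_k\psi_k)-\frac{\lambda^2V_k^2}2\Big)\le(1+\lambda\psi_k')\frac{\varphi(u_k+\lambda\psi_k)}{\varphi(u_k)}$$

are independent, and $\mathsf ER_k(\lambda)\le1$ by a change of variable. Their product is $\exp(\lambda T-\lambda^2V^2/2)$. By Proposition 3.2 with $\Omega=z+1$, it suffices to prove that

$$E=\{T>zV,\ V>(z+1)\|\Psi(u)\|\}$$

has probability at most $Cze^{-z^2/2}$.

Fix $\nu>0$ such that $\mathsf P(V\le\nu)\ge e^{-z^2/2}$. Put $\Lambda=(z+1)/\nu$ and $c_k=\mathsf E\min\{\Lambda^2V_k^2,1\}$. Since $e^{-s}\le1-\min\{s,1\}/2$ for $s\ge0$,

$$e^{-(z+1)^2-z^2/2}\le\mathsf Ee^{-\Lambda^2V^2}=\prod_k\mathsf Ee^{-\Lambda^2V_k^2}\le\exp\Big(-\frac12\sum_kc_k\Big).$$

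Hence

$$\sum_kc_k\le6z^2. \tag{3.13}$$

On $E\cap\{V\ge\nu\}$, every $\lambda$ with $\lambda V\in[z-1,z+1]$ satisfies

$$\lambda\le\Lambda,\qquad\max_k\lambda|\psi_k|\le1,\qquad\sum_k(\lambda\psi_k')^2\ge\frac89(z-1)^2\ge\frac{z^2}5.$$

Using (3.10), and then independence, we obtain

$$\frac z3\,e^{z^2/2}\,\mathsf P(E\cap\{V\ge\nu\})\le\sum_k\int_0^\Lambda\mathsf E\Big((\lambda\psi_k')^2\,1_{\{\lambda|\psi_k|\le1\}}\prod_lR_l(\lambda)\Big)\frac{d\lambda}\lambda\le\sum_kI_k, \tag{3.14}$$

where, with $H(s)=s^2e^{s-s^2/2}$,

$$I_k=\int_0^\Lambda\mathsf E\Big(H(\lambda\psi_k')\,e^{-\lambda u_k\psi_k}\,1_{\{\lambda|\psi_k|\le1\}}\Big)\frac{d\lambda}\lambda.$$

We claim that $I_k\le Cc_k$. When $\lambda|\psi_k|\le1$,

$$e^{-\lambda u_k\psi_k}\le1+\lambda|\psi_k|\,|u_k|e^{|u_k|}\,1_{\{u_k\psi_k<0\}}. \tag{3.15}$$

Since $\int_0^sH(\tau)\,d\tau/\tau\le C\min\{s^2,1\}$, the first term of (3.15) contributes at most $Cc_k$ to $I_k$. We bound the contribution of the second term in two ways.

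- Using $\lambda|\psi_k|\le1$, it is at most $C\,\mathsf E(|u_k|e^{|u_k|})\le C$.
- Using $H(s)\le Cs$ and the boundedness of $s\mapsto|s|e^{|s|}\varphi(s)$, it is at most
$$C\Lambda^2\int_{\{s\,\mid\,s\psi_k(s)<0\}}|\psi_k(s)|\,\psi_k'(s)\,ds\le C\Lambda^2\psi_k(0)^2.$$
Indeed, by monotonicity, the domain of integration is an interval on which $\psi_k$ has constant sign and $|\psi_k|\le|\psi_k(0)|$.

Monotonicity also gives $|\psi_k(u_k)|\ge|\psi_k(0)|$ with probability at least $1/2$. Thus $\min\{\Lambda^2\psi_k(0)^2,1\}\le2c_k$, which proves the claim. In view of (3.13) and (3.14),

$$\mathsf P(E\cap\{V\ge\nu\})\le Cze^{-z^2/2}. \tag{3.16}$$

Finally, let $\nu_*$ be the infimum of the admissible values of $\nu$. If $\nu_*>0$, then $\nu_*$ is admissible and $\mathsf P(V<\nu_*)\le e^{-z^2/2}$, so (3.16) suffices. If $\nu_*=0$, let $\nu\downarrow0$ in (3.16) and note that $V>0$ on $E$. □

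## 4. Sharpness of the iterated logarithm

We now show that (3.12) fails in $\mathcal P_N$. The idea is to make one convex function act like an experimenter who runs many independent tests and reports a significant one. This requires convex functions with fluctuations of unit size whose statistic $T$ has a prescribed, much larger size.

Throughout this section $N$ is large and

$$h=\ln N,\qquad\delta=h^{-1/8},\qquad d=\lceil h^{3/4}\rceil,\qquad r=N^{1/40}. \tag{4.17}$$

Note that $C^d=N^{o(1)}$.

### 4.1. *Convex approximate eigenfunctions*

Let $G_0(s)=\max\{s,0\}^d/\sqrt{r(2d)!}$. Let $G$ be the continuously differentiable function that equals $G_0$ on $]-\infty,h]$ and is affine on $[h,+\infty[$. It is convex, and $G'$ is bounded and Lipschitz.

Given $b\in[r^2,r^4]$, let $(\theta_i)$ be a Poisson point process on $\mathbb R^N$ whose intensity is $rb/\varphi(b)$ times the law $\mathcal N(0,N^{-1}\mathrm{Id})$. It has finitely many points almost surely. Hence

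$$\xi\colon v\mapsto\sum_iG\big(b\langle\theta_i\mid v\rangle-b^2\big)-r\int_0^\infty G_0(s)e^{-s}ds \tag{4.18}$$

is a random convex function with a bounded Lipschitz gradient.

**Proposition 4.1.** *Let $b\in[r^2,r^4]$ and $a=b^2/4$, and fix $v$ such that $\big|\|v\|^2/N-1\big|\le N^{-2/5}$. The following hold uniformly in $b$ and $v$.*

(i) $\sup_{t\in\mathbb R}|\mathsf P(\xi(v)\le t)-\Phi(t)|=O(r^{-1/3})$.

(ii) *With probability $1-O(h^{-5/4})$, $\nabla\xi$ is differentiable at $v$ and*

$$|\xi(v)|\le h,\qquad\big|T[\nabla\xi](v)+a\xi(v)\big|\le\delta a,\qquad V[\nabla\xi](v)\le(1+\delta)a. \tag{4.19}$$

**Proof.** Set $\rho=\|v\|/\sqrt N$ and $s_i=b\langle\theta_i\mid v\rangle-b^2$. Call $i$ active if $s_i>0$. All sums below run over the active indices.

*Step 1: the active points.* Since $\langle\theta\mid v\rangle\sim\mathcal N(0,\rho^2)$ when $\theta\sim\mathcal N(0,N^{-1}\mathrm{Id})$, the active points $s_i$ form a Poisson process on $]0,+\infty[$ with intensity $re^{-s+\beta(s)}$, where

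$$\beta(s)=-\ln\rho+(1-\rho^{-2})\Big(\frac{b^2}2+s\Big)-\frac{s^2}{2b^2\rho^2}.$$

We have $|\beta(s)|\le Cr^{-4}(1+s^2)$ and $\beta(s)\le1+s/2$. This intensity is therefore within $O(r^{-3})$ of $re^{-s}$ in $L^1$, and the laws of the two Poisson processes are within $O(r^{-3})$ in total variation. At this cost, we compute the probabilities in Step 2 with the intensity $re^{-s}$.

*Step 2: moments.* Define

$$X=\sum_iG_0(s_i)-r\int_0^\infty G_0(s)e^{-s}ds,\qquad Y=4\sum_i(G_0''-G_0')(s_i),\qquad Q=16\sum_iG_0''(s_i)^2.$$

A Poisson sum $\sum_iF(s_i)$ has mean $r\int_0^\infty F(s)e^{-s}ds$ and variance $r\int_0^\infty F(s)^2e^{-s}ds$. From $\int_0^\infty s^je^{-s}ds=j!$ we obtain $\mathsf EX=\mathsf EY=0$, $\mathsf EX^2=1$, and

$$\mathsf E(X+Y)^2=\frac1{(2d)!}\int_0^\infty\big(s^d-4ds^{d-1}+4d(d-1)s^{d-2}\big)^2e^{-s}ds=\frac3{(2d-1)(2d-3)}. \tag{4.20}$$

Likewise,

$$\mathsf EQ=\frac{4d(d-1)}{(2d-1)(2d-3)}=1+O(1/d),\qquad\operatorname{Var}Q\le\frac{256\,(4d)!}{r\,((2d)!)^2}\le\frac{256\cdot16^d}r.$$

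The mean of $\sum_i(G_0+G_0'+G_0'')(s_i)$ is at most $3\sqrt r$. The number of active points is Poisson with mean $r$, and the mean number in $[h,+\infty[$ is $r/N$. Note also that $(d\delta)^{-2}\le h^{-5/4}$. By the inequalities of Markov and Chebyshev, the following hold with probability $1-O(h^{-5/4})$: there are at most $2r$ active points, all of them are less than $h$, and

$$|X|\le h,\qquad|X+Y|\le\frac\delta2,\qquad Q\le1+\delta,\qquad\sum_i(G_0+G_0'+G_0'')(s_i)\le r. \tag{4.21}$$

The Berry–Esseen theorem for Poisson sums [10] states that a centered Poisson sum with unit variance is within $C$ times the third absolute moment of its jump measure from $\mathcal N(0,1)$, in Kolmogorov distance. For $X$, this moment is

$$r\int_0^\infty G_0(s)^3e^{-s}ds=\frac{(3d)!}{\sqrt r\,((2d)!)^{3/2}}\le\frac{27^d}{\sqrt r}.$$

Since $\xi(v)=X$ when no active point exceeds $h$, (i) follows.

*Step 3: the active directions.* Given the $s_i$, the components $\theta_i^\perp$ of the $\theta_i$ orthogonal to $v$ are independent centered Gaussian vectors, with covariance $N^{-1}\mathrm{Id}$ on $v^\perp$. Hence $\langle\theta_i^\perp\mid\theta_j^\perp\rangle-1_{\{i=j\}}$ has second moment at most $2/N$. On the event of Step 2, the components of the active directions along $v$ contribute $O(b^2/N)=O(N^{-4/5})$ to $\langle\theta_i\mid\theta_j\rangle$, and there are at most $4r^2$ active pairs. By Chebyshev's inequality, outside a further event of probability $O(r^{10}/N)$,

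$$\big|\langle\theta_i\mid\theta_j\rangle-1_{\{i=j\}}\big|\le r^{-4}\quad\text{for all active }i,j. \tag{4.22}$$

*Step 4: the derivatives.* On the events of Steps 2 and 3, we have $\xi(v)=X$ and

$$\nabla\xi(v)=b\sum_iG_0'(s_i)\theta_i,\qquad\nabla^2\xi(v)=b^2\sum_iG_0''(s_i)\theta_i\theta_i^\top.$$

Recall that $b\langle\theta_i\mid v\rangle=b^2+s_i$ and $b\ge r^2$. Thus (4.21) and (4.22) give

$$\frac{T[\nabla\xi](v)}a=4\sum_i\Big(G_0''(s_i)\|\theta_i\|^2-G_0'(s_i)-\frac{s_iG_0'(s_i)}{b^2}\Big)=Y+O(hr^{-3}),$$

$$\frac{\|\nabla^2\xi(v)\|_F^2}{a^2}=16\sum_{i,j}G_0''(s_i)G_0''(s_j)\langle\theta_i\mid\theta_j\rangle^2\le Q+48r^{-2},\qquad\frac{\|\nabla\xi(v)\|}a\le\frac8r.$$

Together with (4.21), these estimates yield (4.19) for large $N$. □

### 4.2. *Construction of the operator*

**Theorem 4.1.** *Let $\zeta_N=\sqrt{2\ln\ln N-4\ln\ln\ln N}$. There is a sequence $\varepsilon_N\to0$ with the following property. For every large $N$ and every $\sigma$, $L$, and $\overline x$ as in Assumption 2.1, there exists $\Psi\in\mathcal P_N$ such that $p(\Psi,\zeta_N)\ge1-\varepsilon_N$.*

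**Proof.** Write $z=\zeta_N$ and set

$$\eta=h^{-2},\qquad m=\Big\lfloor\frac h{40\ln h}\Big\rfloor,\qquad b_j=r^2\eta^{-j},\qquad a_j=\frac{b_j^2}4\qquad(1\le j\le m).$$

Since $\eta^{-m}\le r^2$, every $b_j$ lies in $[r^2,r^4]$. Let $\xi_1,\dots,\xi_m$ be functions of the form (4.18) with parameters $b_1,\dots,b_m$, independent of one another and of $u$. Put $\boldsymbol\xi=(\xi_1,\dots,\xi_m)$.

For $t\in[z+\sqrt\delta,\,z+2\sqrt\delta]$, define on $\mathbb R^m$

$$\ell_j(w)=2\sum_{i<j}\eta^iw_i+\eta^j(w_j-t),\qquad F=\max_{1\le j\le m}\ell_j. \tag{4.23}$$

The function $F$ is convex, Lipschitz, and nondecreasing in each variable. For fixed $w$, two of the numbers $\ell_j(w)$ coincide for only finitely many $t$. By Fubini's theorem, we may fix $t$ so that the maximum in $F(\boldsymbol\xi(u))$ is almost surely attained at a single index $\tau$.

*Step 1: a likely event.* Let $E$ be the event that every $\xi_j$ satisfies (4.19) at $v=u$, with $a=a_j$, and that $\min_j\xi_j(u)\le-t-\delta$. With probability $1-O(N^{-1/5})$, the vector $u$ satisfies the hypothesis of Proposition 4.1. Given such a $u$, the variables $\xi_j(u)$ are independent. Hence

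$$1-\mathsf P(E)\le O(N^{-1/5})+O(mh^{-5/4})+\exp\Big(-m\big(\Phi(-t-\delta)-O(r^{-1/3})\big)\Big).$$

Since $(t+\delta)^2=z^2+o(1)$ and $e^{-z^2/2}=(\ln h)^2/h$,

$$m\,\Phi(-t-\delta)\sim\frac{\ln h}{40\sqrt{2\pi}\,z}\to+\infty.$$

Thus $\mathsf P(E)\to1$.

*Step 2: the selected index is significant.* We work on $E$ and put $w=\boldsymbol\xi(u)$. Then

$$\ell_j(w)-2\sum_{i=1}^m\eta^iw_i=-\eta^j(w_j+t+\epsilon_j),\qquad|\epsilon_j|=\Big|2\sum_{i>j}\eta^{i-j}w_i\Big|\le4\eta h<\delta.$$

The right-hand side of the first identity is positive for an index such that $w_j\le-t-\delta$. It is therefore positive for the maximizing index $\tau$, so that $w_\tau<-t+\delta$. By (4.19),

$$T[\nabla\xi_\tau](u)\ge(t-2\delta)a_\tau. \tag{4.24}$$

*Step 3: the selected index dominates.* For every $i$, (4.19) gives $|T[\nabla\xi_i](u)|\le2ha_i$ and $V[\nabla\xi_i](u)\le2a_i$. Moreover,

$$\sum_{i<\tau}\eta^ia_i=\eta^\tau a_\tau\sum_{i<\tau}\eta^{\tau-i}\le2\eta\cdot\eta^\tau a_\tau.$$

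Consider the operator

$$\Psi_\tau=\nabla(\ell_\tau\circ\boldsymbol\xi)=\eta^\tau\nabla\xi_\tau+2\sum_{i<\tau}\eta^i\nabla\xi_i.$$

Since $T[\cdot](u)$ is linear and $V[\cdot](u)$ is a seminorm, (4.24) and (4.19) imply that

$$T[\Psi_\tau](u)\ge\eta^\tau a_\tau(t-2\delta-8h\eta),\qquad V[\Psi_\tau](u)\le\eta^\tau a_\tau(1+\delta+8\eta).$$

Now $t\ge z+\sqrt\delta$, while $h\eta=o(\delta)$ and $z\delta=o(\sqrt\delta)$. For large $N$, it follows that

$$T[\Psi_\tau](u)>zV[\Psi_\tau](u)\quad\text{on }E. \tag{4.25}$$

*Step 4: a deterministic smooth function.* By Fubini's theorem, we can fix a realization of $\boldsymbol\xi$ such that the set $D$ of points $u$ at which $E$ holds and $\tau$ is unique has Gaussian measure at least $\mathsf P(E)$.

Let $F_\epsilon$ be the convolution of $F$ with an even smooth probability density supported in the ball of radius $\epsilon$. It is convex and nondecreasing in each variable, and it has bounded first and second derivatives. Hence $f_\epsilon=F_\epsilon\circ\boldsymbol\xi$ is convex and has a Lipschitz gradient.

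This convolution preserves affine functions. Consequently, for each $u\in D$ and all small enough $\epsilon$, $f_\epsilon$ coincides with $\ell_\tau\circ\boldsymbol\xi$ near $u$. By (4.25) and Fatou's lemma,

$$\liminf_{\epsilon\downarrow0}\,p(\nabla f_\epsilon,z)\ge\mathsf P(E).$$

Choose $\epsilon$ such that $p(\nabla f_\epsilon,z)\ge\mathsf P(E)-1/N$. A positive multiple of $\nabla f_\epsilon$ belongs to $\mathcal P_N$ and has the same failure probability. □

**Corollary 4.1.** *Suppose that Assumption 2.1 holds. Let $\alpha\in\,]0,1[$, let $\mathcal P_N\subset\mathcal C_N\subset\mathcal Q_N$, and set*

$$z_N(\alpha)=\inf\Big\{z\ge0\ \Big|\ \sup_{\Psi\in\mathcal C_N}p(\Psi,z)\le\alpha\Big\}.$$

*Then, for all $N$ larger than a number that depends only on $\alpha$,*

$$2\ln\ln N-4\ln\ln\ln N\le z_N(\alpha)^2\le2\ln\ln N+2\ln\ln\ln N. \tag{4.26}$$

*In particular, $z_N(\alpha)-\sqrt{2\ln\ln N}\to0$.*

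**Proof.** Since $p(\Psi,\cdot)$ is nonincreasing, the lower bound follows from Theorem 4.1. If $z^2=2\ln h+2\ln\ln h$, then $\pi_N(z)=O\big(zh/(h\ln h)\big)\to0$, and Theorem 3.1 gives the upper bound. □

### 4.3. *Remarks*

For a smooth function $f$, $T[\nabla f]=\Delta f-\langle\cdot\mid\nabla f\rangle$ is the Ornstein–Uhlenbeck generator applied to $f$, and $V[\nabla f]^2$ is the associated iterated gradient $\Gamma_2(f)$. Corollary 4.1 therefore also determines, up to $o(1)$, the largest possible value of each fixed quantile of $T[\nabla f]/\sqrt{\Gamma_2(f)}$ over convex functions on Gaussian space.

Theorem 4.1 is a worst-case statement. Its operator depends on $L\overline x$ and $\sigma$, and the proof requires extremely large $N$. It shows that no dimension-free calibration can be derived from convexity alone, and it does not assert that a standard penalty behaves in this way. We have not determined the coefficient of $\ln\ln\ln N$ in (4.26).

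## 5. Application to restoration

Theorem 3.1 applies to the following operators, provided that their parameters are fixed in advance.

- $W^*\circ(\psi_k)_k\circ W$, where $W$ is any linear analysis operator, such as a redundant wavelet frame, and the $\psi_k$ are nondecreasing and locally Lipschitz.
- The residual of any convex variational denoiser, such as total variation denoising, or of a learned firmly nonexpansive denoiser [13].
- The James–Stein residual $y\mapsto\min\{1,c/\|y\|^2\}y$ with $c>0$, which is quasimonotone but not monotone.

Of the three functions in the experiment of [5], $\tanh(\cdot/a)$ is covered by both Theorems 3.1 and 3.2. The other two are not monotone and are not covered.

The sets (2.4) have closed-form projections, so the algorithm used in [5] applies to them. In denoising, they also certify an improvement over the data.

**Proposition 5.1.** *Suppose that Assumption 2.1 holds with $L=\mathrm{Id}$. Let $S_0$ be a closed convex set containing $\overline x$, let $\Psi_1,\dots,\Psi_q\in\mathcal Q_N$, and let $z\ge2$. With probability at least $1-q\pi_N(z)$, the set $S=S_0\cap\bigcap_{i=1}^qS(\Psi_i,z)$ contains $\overline x$, and the projection $\widehat x$ of $y$ onto $S$ satisfies*

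$$\|\widehat x-\overline x\|^2\le\|y-\overline x\|^2-\max_{1\le i\le q}\frac{\max\{\sigma^2\operatorname{tr}\Psi_i'(y)-zV_{\Psi_i},\,0\}^2}{\|\Psi_i(y)\|^2}, \tag{5.27}$$

*where $0/0=0$.*

**Proof.** The first claim follows from Theorem 3.1 and the union bound. If $\overline x\in S$, then $\|\widehat x-\overline x\|^2\le\|y-\overline x\|^2-\|y-\widehat x\|^2$. The $i$th fraction in (5.27) is the squared distance from $y$ to $S(\Psi_i,z)\supset S$, so it is at most $\|y-\widehat x\|^2$. □

For $N=256^2$, (3.11) gives $\pi_N(3.7)<0.04$ and $36\,\pi_N(4.25)<0.18$. Thus $z=3.7$ guarantees the level $0.95$ for one constraint. With $36$ constraints and the global level $0.8$, as in [5], the two-sided normal approximation suggests $z\approx2.77$. The value $z=4.25$ guarantees this level for every image and for any $36$ constraints of the form (2.4) with operators in $\mathcal Q_N$.
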